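# One Deflation Step Suffices for Correlated Spikes in Large Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous montrons qu'une seule approximation de rang 1, suivie d'un calcul en temps quasi linéaire, permet d'estimer de façon optimale toutes les composantes d'un grand tenseur symétrique bruité lorsqu'elles sont suffisamment corrélées.

**Abstract.** We consider finitely many spikes with fixed correlations, observed in a large symmetric Gaussian tensor. We give an algorithm that starts from the first step of Hotelling deflation and then runs in almost linear time, without knowing the weights or the correlations. It is asymptotically optimal among all estimators in two situations: when every spike has alignment at least $\sqrt{1-2/d}$ with the first deflation vector, $d$ being the tensor order, and when the correlation graph is connected and the signal strength exceeds a constant. For bounded weights and arbitrary correlations, it is optimal among methods that contract the tensor along $o(n)$ directions, except at finitely many signal strengths. If one spike is strong enough to be found by unfolding, the whole procedure takes almost linear time, although the other spikes have constant weights.

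## 1 Introduction

Many estimation problems in source separation and latent variable modeling reduce to finding the terms of a symmetric tensor $\sum_{i=1}^r\beta_i x_i^{\otimes d}$, with $x_i\in\mathbb R^n$, from a noisy copy [2]. Hotelling deflation repeatedly computes and subtracts a best rank-one approximation. It is biased when the $x_i$ are not orthogonal, even without noise [3].

Seddik, Goulart and Guillaud [1] studied this procedure as $n\to\infty$ with the correlations $\langle x_i,x_j\rangle$ fixed, using the random matrices obtained by contracting the tensor [4]. Assuming that the alignments converge, they derived equations for their limits. They observed that deflation is inaccurate when correlated spikes have similar weights, and presented their analysis as a step toward better estimators. Orthogonalized deflation [5] and the critical points of the rank-$r$ likelihood [6] have been analyzed under similar assumptions.

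These works leave open which accuracy is achievable, and at what cost. For one spike, the best rank-one approximation is statistically optimal [7], while known polynomial-time methods need a weight of order $n^{(d-2)/4}$ [8, 9]. The polynomial-time guarantees that we know for several spikes, such as [2, 10], require every weight to grow as a power of $n$.

Our aim is to show that correlation removes this requirement for all spikes but one. The first deflation vector is correlated with several spikes, so contracting along it turns the search for them into a matrix problem. Each direction found gives new contractions. We prove that this process reaches an explicit $r\times r$ overlap matrix $Q_\star$, with no convergence assumption (Theorem 3.4). We then prove two optimality results.

* **No estimator exceeds $Q_\star$** if all spikes have alignment at least $\sqrt{1-2/d}$ with the first vector, or if the correlation graph is connected and the signal strength exceeds a constant (Theorem 3.6). With one dominant spike, this gives optimal estimation of spikes of constant weight in time $n^{d+o(1)}$.
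* **No contraction method exceeds $Q_\star$**, for bounded weights and any correlations, outside finitely many signal strengths (Theorem 3.7). Such a method receives the first deflation vector and may use $o(n)$ adaptive directions and unlimited computation.

Several ingredients are borrowed. Side information, a nonzero prior mean and an additional matrix observation are known to make tensor estimation easier [8, 11, 12]. Here the tensor itself supplies this help. Our fixed-point map is the Bayesian state evolution of [11, 13], and related spectral thresholds for multi-view matrices appear in [14]. The algorithm combines a tensor Krylov recursion [20], an operator modeled on the Bethe Hessian [21], and cross-validation as in [22]. Earlier lower bounds concern a bounded number of first-order iterations [15], or the number of vector queries needed for recovery [16, 17]. Our starting vector depends on all of the noise. We handle this through a Kac–Rice computation in the manner of [18], and the idea of conditioning on critical points [19].

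## 2 Spiked tensor and one-step deflation

Fix $d\ge3$ and $r\ge2$, and let
$$S=\sum_{i=1}^r\beta_i x_i^{\otimes d}+\frac1{\sqrt n}W,\qquad \beta_i>0,\qquad x_i=Xv_i .$$
Here $W$ is a standard Gaussian vector in the space of symmetric tensors. The $v_i$ are fixed, linearly independent unit vectors of $\mathbb R^r$, and $X\in\mathbb R^{n\times r}$ is uniformly distributed subject to $X^\top X=I$. The *correlation graph* joins $i$ and $j$ when $\alpha_{ij}=\langle v_i,v_j\rangle\ne0$. The signal is $T_X=X^{\otimes d}T_n$, with *core* $T_n=\sum_i\beta_iv_i^{\otimes d}$.

We write $S\cdot u^k$ for a $k$-fold contraction, and $S\cdot V^k$ for the contractions with $k$ vectors of a subspace $V$. The orthogonal projection on $V$ is $P_V$. Euclidean norms are denoted $|\cdot|$ and operator norms $\|\cdot\|$. For random quantities, $o(1)$ and $O(1)$ hold in probability. We use the standard bound $\mathbb E\|W\|=O(\sqrt n)$.

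Let $\beta_c$ be the infimum of the $b>0$ such that $b^2t^d+t+\log(1-t)>0$ for some $t\in(0,1)$. This is the statistical threshold for one spike [7].

**Assumption 2.1.** One of the following holds.

* **Regime I (bounded weights).** The core $T=T_n$ is fixed. The maximum $b=\max_{|v|=1}T\cdot v^d$ exceeds $\beta_c$ and is attained at a vector $w$ that is unique up to sign. We let $q>\frac{d-2}{d-1}$ be the larger root in $(0,1)$ of $db^2q^{d-2}(1-q)=1$.
* **Regime II (one dominant spike).** The weights $\beta_2,\dots,\beta_r$ are fixed, and $n^{(d-2)/4}\log n\le\beta_1\le n^{K_0}$ for a constant $K_0$. We set $w=v_1$ and $q=1$. We let $T$ be $\sum_{i\ge2}\beta_iv_i^{\otimes d}$ minus its orthogonal projection on $\{\mathrm{Sym}(w^{\otimes(d-1)}\otimes y):y\in\mathbb R^r\}$, so that $T\cdot w^{d-1}=0$.

Our summary statistic for a subspace $V$ is
$$A(V)=X^\top P_VX .$$
It contains all the alignments, since $|P_Vx_i|^2=v_i^\top A(V)v_i$. We put $Q_1=q\,ww^\top$ and $\rho_{1i}=\sqrt q\,\langle w,v_i\rangle$. These will describe the first step.

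**The algorithm.** Let $m=\lceil\log n\rceil$ and $L=\lceil\log\log\log n\rceil$.

1. *Splitting.* Put $\tau_1=\dots=\tau_{L+1}=1/m$ and $\tau_0=1-(L+1)/m$. With independent copies $W_j$ of $W$, form
$$S^{(j)}=S+n^{-1/2}\Big(\tau_j^{-1/2}W_j-\sum_i\tau_i^{1/2}W_i\Big).$$
These tensors have the same signal and independent noises, of variances $1/(n\tau_j)$. Let $\tilde S=\sqrt{\tau_0}\,S^{(0)}$.
2. *First step.* In regime I, let $u$ maximize $\tilde S\cdot u^d$ on the unit sphere. In regime II, add to $\tilde S$ Gaussian noise orthogonal to the symmetric tensors, making the noise entries i.i.d. Take the leading left singular vector of the $n\times n^{d-1}$ unfolding, and draw $u$ uniformly from the spherical cap of radius $1/m$ around it. In both regimes, set $V_1=\mathrm{span}(u,\tilde S\cdot u^{d-1})$.
3. *Growth.* For $j=1,\dots,L$:
   * Let $E_j\subset V_j$ be spanned by the $\min(r,\dim V_j)$ leading left singular vectors of the unfolding of $P_{V_j}^{\otimes d}S^{(j)}$.
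   * Contract $\tilde S$ with each multiset $\ell$ of $d-2$ vectors from a random orthonormal basis of $E_j$. Compress the results to $V_j^\perp$, obtaining matrices $Y_\ell$.
   * Draw $m$ operators $y\mapsto yB_0-\sum_\ell Y_\ell\,yB_\ell$ on $(V_j^\perp)^r$, with independent standard Gaussian symmetric $r\times r$ coefficients. Apply each one $m^2$ times to a Gaussian starting matrix.
   * Let $V_{j+1}$ be spanned by $V_j$, by $\tilde S\cdot V_j^{d-1}$, and by the columns of all these iterates.
4. *Output.* Return $\hat E=E_{L+1}$, defined in the same way, and $\hat T=P_{\hat E}^{\otimes d}S^{(L+1)}$.

Since $\dim V_{j+1}\le2(\dim V_j)^{d-1}+2rm^3$, all subspaces have dimension $n^{o(1)}$. Everything except the maximization in regime I therefore takes $n^{d+o(1)}$ arithmetic operations. The algorithm is rotation equivariant in law, so its guarantee also holds for each deterministic $X$.

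In the analysis of the algorithm, we write $S$ for $\tilde S$ and $T_n$ for its core. We may assume that
$$T_n=T+o(1)\quad\text{(I)},\qquad T_n=b_nw^{\otimes d}+T+o(1),\quad b_n\sim\beta_1\quad\text{(II)}.\tag{1}$$
Indeed, in regime II the projection removed from $T$ can be absorbed into $\beta_1w^{\otimes d}$ with error $O(1/\beta_1)$, by changing $\beta_1$ by $O(1)$ and $w$ by $O(1/\beta_1)$. A rotation of $\mathbb R^r$ tending to $I$ then restores $w$.

## 3 Main results

### 3.1 Associated fixed-point equation

For symmetric $r\times r$ matrices, set
$$\xi[M_1,\dots,M_d]=\langle T,(M_1\otimes\dots\otimes M_d)T\rangle .$$
This form is symmetric and multilinear, and it is nonnegative on positive semidefinite arguments. We write $Q^{\times k}$ for an argument repeated $k$ times. Let $\xi(Q)=\xi[Q^{\times d}]$, with gradient $\Gamma(Q)$ and Hessian $\mathcal K_Q$. For $0\preceq A\preceq Q$ and $\Theta\succeq0$, multilinearity gives
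$$\Gamma(A)+\mathcal K_A[Q-A]\preceq\Gamma(Q),\qquad 0\preceq\mathcal K_A[\Theta]\preceq\mathcal K_Q[\Theta].\tag{2}$$

Let $M_\circ$ denote $M$ in regime I, and the compression of $M$ to $w^\perp$ in regime II. Its inverse and determinant are taken on that space, and the inverse is extended by zero. Call $Q$ *admissible* if $0\preceq Q\preceq I$ and, in regime II, $Qw=w$. Define
$$\Phi(Q)=I-(I+\Gamma(Q))_\circ^{-1},\qquad \psi(Q)=\xi(Q)+\operatorname{tr}Q_\circ+\log\det(I-Q)_\circ .$$
The admissible fixed points of $\Phi$ are the zeros of
$$F(Q)=-\nabla\psi(Q)=(I-Q)_\circ^{-1}-(I+\Gamma(Q))_\circ .$$
The matrix $Q_1$ is one of them, since $\Gamma(Q_1)$ equals $\frac q{1-q}ww^\top$ in regime I and $0$ in regime II. As $\Phi$ is monotone, the largest one is $Q_{\max}=\lim_k\Phi^k(I)$.

With $C=I-Q$, let $\chi(Q)$ be the spectral radius of $\mathcal L_Q:\Theta\mapsto C\mathcal K_Q[\Theta]C$. By the Perron–Frobenius theorem, it is an eigenvalue with a positive semidefinite eigenvector. It is also the best constant in
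$$\langle\Theta,\mathcal K_Q[\Theta]\rangle\le\chi(Q)\,|\tilde\Theta|^2,\qquad\Theta=C^{1/2}\tilde\Theta C^{1/2}.\tag{3}$$
We call $Q$ *stable* if $\chi(Q)\le1$.

**Lemma 3.1.** *(i) There is a least stable fixed point $Q_\star\succeq Q_1$. Moreover, $Q_\star\preceq A$ for every stable admissible $A\succeq Q_1$ with $(I-A)_\circ\succ0$ and $F(A)\succeq0$.*

*(ii) In regime I, the core $\theta T$ has $\chi(Q_\star)<1$ for all but finitely many $\theta>\beta_c/b$.*

*Proof.* (i) For $0<t<1$, define $F_t$ by replacing $\Gamma$ with $\Gamma^t=t\Gamma+(1-t)\Gamma(Q_1)$. Its derivative at $Q$ is $\Delta\mapsto C_\circ^{-1}(\Delta-t\mathcal L_Q\Delta)C_\circ^{-1}$. For $\varepsilon>0$, the iteration
$$Q\mapsto I-\big((1+\varepsilon)I+\Gamma^t(Q)\big)_\circ^{-1}$$
increases from $Q_1$ to a solution $Q_{t,\varepsilon}$ of $F_t=\varepsilon I_\circ$. This solution is nondecreasing in $\varepsilon$, hence differentiable at almost every $\varepsilon$. At such a point, $\dot Q\succeq0$ and $\dot Q=C^2+t\mathcal L_Q\dot Q$. Thus $\dot Q_\circ\succ0$ and $t\mathcal L_Q\dot Q\preceq(1-c)\dot Q$ for some $c>0$, which gives $t\chi(Q_{t,\varepsilon})<1$. Letting $\varepsilon\downarrow0$, and then $t\uparrow1$ along a subsequence, yields a stable fixed point $Q_\star\succeq Q_1$.

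Given $A$ as in the statement, put $\Delta=\sum_{k\ge0}(t\mathcal L_A)^k[(I-A)^2]$. Since $F_t(A)\succeq0$, we have for small $s>0$
$$F_t(A+s\Delta)=F_t(A)+sI_\circ+O(s^2)\succeq\tfrac s2I_\circ .\tag{4}$$
For $\varepsilon\le s/2$, the iteration therefore stays below $A+s\Delta$. Taking limits gives $Q_\star\preceq A$.

(ii) By (i), $Q(\theta)=Q_\star(\theta T)$ is nondecreasing. It is semialgebraic by the Tarski–Seidenberg theorem. If the claim failed, there would be an interval on which $\chi=1$ and $Q(\theta)$ is smooth with constant rank, hence with constant kernel.

On this interval, take $0\ne P\succeq0$ with $\mathcal L_QP=P$. The derivative $F'$ is self-adjoint, $F'P=0$, and $F'\dot Q=(2/\theta)\Gamma(Q)$. Hence $\langle P,\Gamma(Q)\rangle=0$. Since $\Gamma(Q)=Q(I-Q)^{-1}$, this forces $QP=0$, and then $\mathcal K_Q[P]=P$. At a slightly larger $\theta'$ we still have $Q(\theta')P=0$. Now (2) and (3), with $\Theta=\tilde\Theta=P$, give $\chi\ge(\theta'/\theta)^2>1$, a contradiction. ∎

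### 3.2 Conditioning on the first step

Let $\mathbb G$ be the law of $(X,S)$ when $X$ has i.i.d. $N(0,1/n)$ entries. Let $\Omega=\{\|X^\top X-I\|\le n^{-K_0-1}\}$, with $K_0=0$ in regime I. The Wishart density shows that $\mathbb G(\Omega)\ge n^{-O(1)}$. On $\Omega$, replacing $X$ by its polar factor changes the signal by $O(1/n)$, and hence the law of the data by $o(1)$ in total variation. We may therefore take the true law to be $\mathbb P=\mathbb G(\,\cdot\mid\Omega)\le n^{O(1)}\mathbb G$.

For a deterministic unit vector $y$, let the *reference law* $\mathbb G_{y,a,z}$ be $\mathbb G$ conditioned on $X^\top y=a$ and $S\cdot y^{d-1}=z$. Let $\omega$ denote auxiliary randomness, independent of $(X,S)$ and of the random choices in step 2.

**Lemma 3.2.** *We have $A(\mathbb Ru)=Q_1+o(1)$. If events $\mathcal B(y,\omega)$ satisfy $\mathbb G_{y,a,z}(\mathcal B(y,\omega))\le e^{-cn}$ for some $c>0$ and all $y,a,z,\omega$, then $\mathbb P(\mathcal B(u,\omega))\to0$. In regime I, this remains true when $u$ maximizes $(S+D)\cdot u^d$, where $D=D(\omega)$ and $\|D\|=o(1)$.*

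*Proof in regime I.* We use the following result of [7]. For a single spike of weight $b>\beta_c$, the maximum of $S\cdot u^d$ converges to
$$\lambda(b)=bq^{d/2}+s,\qquad s=\sqrt{d(1-q)} .$$
The equation for $q$ gives $\lambda'(b)=q^{d/2}$.

For an isometry $X$ and $|a|\le1$, consider $\max\{n^{-1/2}W\cdot y^d:|y|=1,\ X^\top y=a\}$. Its mean is a function $e_n(|a|)$. It concentrates, and it is Hölder continuous in $a$ with constant $O(1)$, so it equals $e_n(|a|)+o(1)$ uniformly in $a$. Thus $a=X^\top u$ maximizes $T\cdot a^d+e_n(|a|)$ up to $o(1)$. The maximum is $M_n(b)$, where $M_n(b')=\max_{0\le t\le1}\{b't^d+e_n(t)\}$.

The same argument for a rank-one core shows that $M_n(b')\to\lambda(b')$ for $b'>\beta_c$. From $M_n(b\pm h)\ge M_n(b)\pm h|a|^d-o(1)$ we obtain $|a|^2\to q$. Also $T\cdot a^d=b|a|^d+o(1)$, so $a\to\pm\sqrt q\,w$. This proves the first claim.

Now fix $\omega$. For a unit vector $y$, put
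$$a=X^\top y,\qquad\lambda=(S+D)\cdot y^d,\qquad g=P_y^\perp(S+D)\cdot y^{d-1}.$$
At $y=u$ we have $g=0$, and with probability tending to one $(a,\lambda)$ lies in a shrinking neighborhood $\mathcal N_n$ of the limits just found. By the Kac–Rice formula, the probability that this holds together with $\mathcal B(u,\omega)$ is at most
$$n^{O(1)}\int_{\mathbb S^{n-1}}\int_{\mathcal N_n}p(a,\lambda,0)\ \mathbb E_{\mathbb G}\big[\,|\det\mathsf J|\,\mathbf 1_{\mathcal B(y,\omega)}\bigm|a,\lambda,g=0\big]\,da\,d\lambda\,dy .\tag{5}$$
Here $p$ is the density of $(a,\lambda,g)$, and $\mathsf J$ is $(d-1)(S+D)\cdot y^{d-2}-\lambda I$ compressed to $y^\perp$. The conditional law is a reference law, so the expectation is at most $e^{-cn/2}(\mathbb E\det\mathsf J^2)^{1/2}$.

Given $a$, the variables $\lambda$ and $g$ are independent and Gaussian. The first has mean $bq^{d/2}+o(1)$ and variance $1/n$. The coordinates of the second have variance
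$$(1/d+|T_n\cdot a^{d-1}|^2)/n=(1+o(1))/(s^2n).$$

Up to $o(1)$ in norm, $\mathsf J$ is $\sigma G-\lambda(b)I$ plus an independent matrix of nuclear norm $O(|X|^2)$. Here $\sigma^2=(d-1)/d$, and $G$ is a GOE matrix with off-diagonal variance $1/n$. Under the conditioning, $X$ is Gaussian with bounded mean and covariance at most $I/n$. Bound $\log x^2$ by the Lipschitz function $\log(x^2+\varepsilon^2)$, apply Gaussian concentration and the semicircle law, and let $\varepsilon\downarrow0$. This bounds $(\mathbb E\det\mathsf J^2)^{1/2}$ by the exponential of $n$ times the logarithmic potential of the semicircle law, up to $e^{o(n)}$. Since $\lambda(b)=1/s+\sigma^2s$ and $\sigma s<1$, that potential equals $-\log s+\sigma^2s^2/2$.

The exponential rates of the sphere, of the densities of $a,\lambda,g$, and of the determinant add up to
$$\tfrac12\log\tfrac{2\pi e}n-\tfrac q2-\tfrac{s^2}2+\tfrac12\log\tfrac{ns^2}{2\pi}-\log s+\tfrac{\sigma^2s^2}2=\tfrac{1-q}2-\tfrac{s^2}{2d}=0 .$$
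Hence (5) is at most $e^{-cn/2+o(n)}$.

*Proof in regime II.* The unfolding $N$ satisfies
$$NN^\top=n^{d-2}I+b_n^2(Xw)(Xw)^\top+O(b_n+n^{(d-2)/2}).$$
Its leading singular vector is thus within $O(m^{-2})$ of $\pm Xw$, which proves the first claim. Moreover, for suitable deterministic $o(1)$ terms, the event
$$\mathcal N(y)=\big\{X^\top y=\pm w+o(1),\quad|P_y^\perp S\cdot y^{d-1}|\le(1+o(1))\,b_n/m\big\}$$
holds at $y=u$ with probability tending to one.

For fixed $y$, the first condition has $\mathbb G$-probability at most $e^{-n/2+o(n)}$. Given $X^\top y$, the second asks a Gaussian vector with coordinate variance $(1+o(1))b_n^2/n$ to lie in a small ball. This has probability at most $(\sqrt e/m)^{n}e^{o(n)}$. On the other hand, the density of $u$ given $(X,S)$, relative to the uniform law, is at most $m^ne^{o(n)}$. Since $\mathcal N(y)$ depends only on the conditioning variables of the reference laws, we get $\mathbb P(\mathcal B(u,\omega)\cap\mathcal N(u))\le e^{-cn+o(n)}$. ∎

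Under a reference law, adaptive contractions are easy to describe. For $p\in\{1,2\}$, a *chain of order $p$* is an increasing sequence of subspaces starting from $\mathbb Ry$. Each subspace is a function of the history $\mathcal F$, which consists of $\omega$ and of $P_VX$ and $S\cdot V^{d-p}$ for the preceding subspaces $V$.

Each step reveals linear coordinates of $(X,S)$ chosen from the past. By induction, the law given $\mathcal F$ is obtained by restricting the density $\exp(-\frac n2|X|^2-\frac n2|S-T_X|^2)$ to the affine space compatible with the history. In particular, given $\mathcal F$ and $X$, the unobserved coordinates of $W$ are independent standard Gaussians.

Write $U=P_VX$, $Z=P_V^\perp X$ and $A=U^\top U$, and let $\Gamma_n$ be $\Gamma$ computed with $T_n$. The observed part of $T_X=(U+Z)^{\otimes d}T_n$ consists of the terms of degree at most $p$ in $Z$. Hence $Z$ has conditional density proportional to $e^{-n\mathcal H_p(Z)}$, where
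$$\mathcal H_1(Z)=\tfrac12\langle I+\Gamma_n(A),Z^\top Z\rangle-\langle H,Z\rangle,\tag{6}$$
$$\mathcal H_2(Z)=\mathcal H_1(Z)+\tfrac14\langle Z^\top Z,\mathcal K_A[Z^\top Z]\rangle-\tfrac12\langle Z,M_UZ\rangle .\tag{7}$$
The columns of $H$ lie in the span of $P_V^\perp S\cdot V^{d-1}$. We use (7) only when $T_n=T$, with $M_U$ the symmetric operator defined by
$$\langle Z,M_UZ\rangle=d(d-1)\langle S,(U^{\otimes(d-2)}\otimes Z\otimes Z)T\rangle .$$

### 3.3 Associated random matrices and limiting spectrum

Let $(e_i)$ be an orthonormal basis of a subspace $E\subset V$ of dimension at most $r$. For a multiset $\ell$ of $d-2$ indices having $k_\ell$ orderings, rescale the compressed contraction $Y_\ell$ by $\sqrt{d(d-1)k_\ell}$. Let $B_\ell$ be the contraction of $T$ with the corresponding vectors $X^\top e_i$, rescaled in the same way. When the core is $T$,
$$Y_\ell=ZB_\ell Z^\top+G_\ell,\qquad\sum_\ell B_\ell\Theta B_\ell=\mathcal K_{A(E)}[\Theta].\tag{8}$$
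For fixed subspaces, the $G_\ell$ are independent GOE matrices on $V^\perp$ with off-diagonal variance $1/n$. The same holds in a chain of order one, given $\mathcal F$ and $X$.

**Lemma 3.3.** *Let $G_\ell$ be such matrices, of size $n-o(n)$. Let $B_\ell$ be symmetric $r\times r$ matrices, and put $\mathcal K[\Theta]=\sum_\ell B_\ell\Theta B_\ell$. Let $((B_\ell),C)$ range over a compact set on which $C\succ0$ and $\Theta\mapsto\mathcal K[C\Theta C]$ has spectral radius less than one. Define*
$$Jy=y\,(C^{-1}+\mathcal K[C])-\sum_\ell G_\ell\,yB_\ell .$$
*There are $c_0,c>0$ such that, uniformly, $J\succeq c_0$ with probability at least $1-e^{-cn}$. For $f(x)=1/\max(x,c_0)$, the operator $\mathbb Ef(J)$ is right multiplication by $C+o(1)$.*

*Proof.* Replace each $G_\ell$ by $l_\ell+l_\ell^*$, where the $l_\ell$ are creation operators on the full Fock space, and call the result $J_\infty$. By asymptotic freeness, normalized partial traces of polynomials in $J$ converge to the vacuum expectations for $J_\infty$. By [23], the spectrum of $J$ eventually lies in any given neighborhood of that of $J_\infty$.

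We factor $J_\infty$ as in [24]. With $\mathfrak l=\sum_\ell B_\ell\otimes l_\ell$, we have $\mathfrak l^*\Theta\,\mathfrak l=\mathcal K[\Theta]$, so
$$J_\infty=(1-C\mathfrak l)^*C^{-1}(1-C\mathfrak l).$$
The quantity $\|(C\mathfrak l)^k\|^2$ is the norm of the $k$th iterate of $\Theta\mapsto\mathcal K[C\Theta C]$ at $I$, and it decays geometrically. Thus $J_\infty$ is positive and invertible, with inverse $(1-C\mathfrak l)^{-1}C(1-\mathfrak l^*C)^{-1}$. Since $\mathfrak l^*$ kills the vacuum, the vacuum expectation of this inverse is $C$.

Gaussian concentration of $\lambda_{\min}(J)$ gives the exponential bound. By orthogonal invariance, $\mathbb Ef(J)$ is right multiplication by its normalized partial trace. Uniformity follows from Lipschitz dependence on the coefficients. ∎

### 3.4 Limiting summary statistics

We can now show that the growth phase can only stall near a stable fixed point.

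**Theorem 3.4.** *In both regimes,*
$$A(\hat E)\succeq Q_\star-o(1),\qquad\Big|\hat T-\sum_i\beta_i(P_{\hat E}x_i)^{\otimes d}\Big|=o(1).$$
*In regime I, $\mathbb E|\hat T-T_X|^2\le|T|^2-\xi(Q_\star)+o(1)$.*

*Proof.* Include the noises of $S^{(1)},\dots,S^{(L+1)}$ in $\omega$. Then $P_V^{\otimes d}S^{(j)}$ is a function of $V$, $P_VX$ and $\omega$. Adding the iterates of step 3 one at a time makes the algorithm a chain of order one. Consider $V=V_j$, $E=E_j$ and $A=A_j=A(V_j)$. By Lemma 3.2, $Q_1-o(1)\preceq A\preceq I+o(1)$.

*Vector contractions apply $\Phi$.* Let $V^+$ be spanned by $V$ and $S\cdot V^{d-1}$. By (6), under a reference law and given the history, $P_{V^+}^\perp X$ has independent centered Gaussian rows with covariance $(I+\Gamma_n(A))^{-1}/n$. Their Gram matrix concentrates exponentially. Lemma 3.2 therefore gives
$$A(V^+)=I-(I+\Gamma_n(A))^{-1}+o(1)=\Phi(A)+o(1).\tag{9}$$
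The second equality needs an argument in regime II. We have
$$y^\top(I+\Gamma_n(A))^{-1}y=\max_z\big\{2\langle y,z\rangle-|z|^2-d\,|(A^{1/2})^{\otimes(d-1)}(T_n\cdot z)|^2\big\}.$$
Substitute $z=z'+tw/b_n$ with $z'\perp w$, and use (1), $Aw=w+o(1)$ and $T\cdot w^{d-1}=0$. The quadratic becomes $2\langle y,z'\rangle-z'^\top(I+\Gamma(A))z'-dt^2$, up to $o(1)$ in its coefficients. This proves (9).

*The subspace $E$ loses nothing.* The noise in $P_V^{\otimes d}S^{(j)}$ has mean squared norm at most $m(\dim V)^d/n=o(1)$. The unfolding $N$ of $U^{\otimes d}T_n$ has rank at most $r$, so $P_E^\perp N=o(1)$. By (9), $A\preceq A(V^+)\preceq\Gamma_n(A)+o(1)$. Hence
$$d\,NN^\top=U\Gamma_n(A)U^\top\succeq(UU^\top)^2-o(1).$$
It follows that $P_E^\perp U=o(1)$, that is, $A(E)=A+o(1)$.

*Matrix contractions leave unstable points.* We claim that for every $\delta>0$ there is $c_\delta>0$ such that, with probability tending to one,
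$$\chi(A_j)\ge1+\delta\quad\Longrightarrow\quad\operatorname{tr}(A_{j+1}-A_j)\ge c_\delta .\tag{10}$$
The first identity in (8) holds up to $o(1)$ in norm. In regime II this uses $|Zw|=O(1/b_n)$, which holds because $V$ contains $S\cdot u^{d-1}=b_n\langle Xw,u\rangle^{d-1}Xw+O(1)$.

Write $Z=\hat ZR$ with $\hat Z$ an isometry and $R=(Z^\top Z)^{1/2}$. Put $\hat B_\ell=RB_\ell R$ and $\hat{\mathcal K}[\Theta]=\sum_\ell\hat B_\ell\Theta\hat B_\ell$. This map has spectral radius $\hat\chi=\chi(A)+o(1)$, and an eigenvector $P$ for $\hat\chi$ with $|P|=1$. Suppose that $\hat\chi\ge1+\delta/2$. Apply Lemma 3.3 to the $\hat B_\ell$ and $C=sI$, with $s=\hat\chi^{-3/4}$, so that $s^2\hat\chi<1<s\hat\chi$. Together with Gaussian concentration of $\hat Z^\top f(J)(\hat ZP)$ and Lemma 3.2, it gives
$$J\succeq c_0,\qquad\hat Z^\top J^{-1}(\hat ZP)=sP+o(1).$$
Let $J'$ be $J$ with $Y_\ell$ in place of $G_\ell$. Then $J'y=Jy-\hat Z\hat{\mathcal K}[\hat Z^\top y]+o(|y|)$. At $y=J^{-1}(\hat ZP)$, whose norm is at most $1/c_0$, we find
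$$\langle y,J'y\rangle=s-s^2\hat\chi+o(1).$$
Thus $\lambda_{\min}(J')\le-c_1$ for a constant $c_1>0$ depending on $\delta$.

The coefficients of $J'$ are bounded, and independent of the operators drawn in this round. With probability tending to one, one of those operators, say $J''$, is within $c_1/4$ of $J'$. The span of its iterates contains $(\|J''\|-J'')^{m^2}y_0$, where $y_0$ is the Gaussian start. This vector has Rayleigh quotient $\lambda_{\min}(J'')+o(1)$. So there is $y$ with $|y|=1$, with columns in $V_{j+1}\cap V_j^\perp$, and with $\langle y,J'y\rangle\le0$. Comparing with $J\succeq c_0$ gives $c_0\le K|Z^\top y|^2+o(1)$ for a constant $K$. Since $|Z^\top y|^2\le\operatorname{tr}(A_{j+1}-A_j)$, this proves (10).

*Conclusion.* Fix $\varepsilon>0$. By compactness and Lemma 3.1, there is $\delta>0$ such that
$$Q_1\preceq Q\preceq I,\quad\|\Phi(Q)-Q\|\le2\delta,\quad\chi(Q)\le1+2\delta\quad\Longrightarrow\quad Q\succeq Q_\star-\varepsilon I .$$
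Fix $L_0$ with $2r/L_0<\min(\delta,c_\delta)$. Some $j\le L_0$ has $\operatorname{tr}(A_{j+1}-A_j)\le2r/L_0$. For this $j$, (9) and (10) give $A_j\succeq Q_\star-\varepsilon I-o(1)$. Finally, $A(\hat E)=A_{L+1}+o(1)\succeq A_j-o(1)$.

The claims on $\hat T$ follow from the noise bound above and, in regime I, from $|T_X-P_{\hat E}^{\otimes d}T_X|^2=|T|^2-\xi(A(\hat E))$. ∎

### 3.5 Optimality among all estimators

The estimators in this subsection may be randomized, and may know the weights and the correlations.

**Proposition 3.5.** *In both regimes, every subspace $\hat V$ of dimension $n^{o(1)}$ computed from $S$ satisfies, for each unit $v\in\mathbb R^r$,*
$$\limsup_n\ \mathbb E\,(v^\top A(\hat V)v)^d\le(v^\top Q_{\max}v)^d .$$

*Proof.* In regime II, reveal $Xw$ and subtract $b_n(Xw)^{\otimes d}$. By rotation invariance, we may take $Xw$ deterministic. In both regimes the core is now $T+o(1)$. Add an independent observation $\sqrt\varepsilon\,(Xv)^{\otimes d}+W'/\sqrt n$.

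Let $f_n(\varepsilon)$ be the mean free energy, that is, $1/n$ times the expected log-likelihood ratio against pure noise. By the I-MMSE identity, it is convex, and $2f_n'(\varepsilon)$ is one minus the minimal mean squared error for $(Xv)^{\otimes d}$. Projecting the new observation on $\hat V$ estimates $(P_{\hat V}Xv)^{\otimes d}$ with vanishing error. Hence, for $\varepsilon>0$,
$$2f_n'(\varepsilon)\ge\mathbb E(v^\top A(\hat V)v)^d-o(1).\tag{11}$$

We use [25, Theorem 1.1], which applies to any prior with $|X|^2\le r$ under two hypotheses. The mean free energy of the linear channel $\sqrt n\,X\sqrt{2h}+\text{noise}$ must converge to a $C^1$ function $\psi_0(h)$. The joint free energy of all channels must concentrate in $L^2$, locally uniformly in their strengths. The conclusion here is
$$f_n(\varepsilon)\to\sup_{Q\succeq0}\ \inf_{h\succeq0}\Big\{\tfrac12\xi(Q)+\tfrac\varepsilon2(v^\top Qv)^d+\psi_0(h)-\langle h,Q\rangle\Big\}.$$
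The $o(1)$ change in the core does not affect this limit. The first hypothesis holds with $\psi_0(h)=\operatorname{tr}h-\frac12\log\det(I+2h)_\circ$, because the unknown part of $\sqrt nX$ is within $O(1)$ in $L^2$ of a standard Gaussian matrix. The second follows from Gaussian concentration and equicontinuity, because the law of the free energy given $X$ does not depend on $X$.

The infimum is $-\infty$ unless $Q\preceq I$. In regime II, minimize first with $h_\circ$ fixed. This replaces $I-Q$ by its Schur complement on $w^\perp$, which is smaller, so the supremum may be restricted to admissible $Q$. Optimizing $h_\circ$ then gives, in both regimes,
$$2f_n(\varepsilon)\to\max_{Q\text{ admissible}}\{\psi(Q)+\varepsilon(v^\top Qv)^d\}.$$
Use (11) and convexity, and let $\varepsilon\downarrow0$. The limsup in the statement is at most the largest value of $(v^\top Qv)^d$ over the maximizers of $\psi$.

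A maximizer satisfies $F(Q)\succeq0$ and $F(Q)Q_\circ=0$. On $\ker Q_\circ$, the quadratic form of $F(Q)$ is that of $-\Gamma(Q)\preceq0$. Hence $F(Q)=0$, and so $Q\preceq Q_{\max}$. ∎

Our main result gives conditions under which the two bounds meet.

**Theorem 3.6.** *In either regime, suppose that one of the following holds.*

*(a) $\rho_{1i}\ge\sqrt{1-2/d}$ for every $i$.*

*(b) The correlation graph is connected, and the bounded weights are $\beta_i=\theta\bar\beta_i$ with $\theta\ge\theta_0$, where $\theta_0$ depends only on $d$, $(\alpha_{ij})$ and $(\bar\beta_i)$.*

*Then $Q_\star=Q_{\max}$ and $A(\hat E)\to Q_\star$ in probability. Every subspace $\hat V$ of dimension $n^{o(1)}$ computed from $S$ satisfies*
$$A(\hat V)\preceq Q_\star+o(1).$$
*In regime I, the minimal mean squared error for $T_X$ tends to $|T|^2-\xi(Q_\star)$, and $\hat T$ attains it.*

*Proof.* Write $Q=Q_\star$, $C=I-Q$ and $\kappa=2/(d-2)$. We first show that, for $2\le k\le d$ and every $\Theta=\Theta_\circ\succeq0$,
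$$\xi[Q^{\times(d-k)},C^{\times(k-2)},\Theta,\Theta]\le\kappa^{k-2}\,\xi[Q^{\times(d-2)},\Theta,\Theta].\tag{12}$$

*Case (a).* Write $M_{ij}=v_i^\top Mv_j$. The left side of (12) is $\sum_{i,j}\beta_i\beta_jQ_{ij}^{d-k}C_{ij}^{k-2}\Theta_{ij}^2$. This also holds in regime II, where the two factors $\Theta$ kill the first spike and the projection removed from $T$.

Let $P=Q-Q_1\succeq0$. Since $P_{ii}+C_{ii}=1-\rho_{1i}^2\le2/d$, the Cauchy–Schwarz inequality gives
$$|P_{ij}|+|C_{ij}|\le2/d\le\kappa\,\rho_{1i}\rho_{1j}.$$
If $d\ge4$, then $\kappa\le1$, so $|C_{ij}|\le\kappa(\rho_{1i}\rho_{1j}+P_{ij})=\kappa Q_{ij}$. Thus (12) holds term by term. If $d=3$, the same bound gives $\xi[C,\Theta,\Theta]\le\kappa\,\xi[Q_1,\Theta,\Theta]\le\kappa\,\xi[Q,\Theta,\Theta]$.

*Case (b).* It suffices to show that $Q\to I$ as $\theta\to\infty$, since $C\preceq\kappa Q$ implies (12). The fixed-point equation, and (3) with $\tilde\Theta=I$, give
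$$d\,\xi[Q^{\times(d-1)},C]=\operatorname{tr}Q_\circ\le r,\qquad d(d-1)\,\xi[Q^{\times(d-2)},C,C]\le r .$$
So $\xi[Q^{\times(d-2)},C,I]$ stays bounded, although $\xi$ carries a factor $\theta^2$. Let $\bar Q$ be a limit point of $Q$. For $z$ in the range of $\bar Q$ and $y$ in that of $I-\bar Q$, it follows that
$$\sum_i\bar\beta_i\langle v_i,z\rangle^{d-2}\langle v_i,y\rangle\,v_i=0 .$$
In regime II, the sum runs over $i\ge2$, the identity holds modulo $v_1$, and $\bar Qv_1=v_1$. By linear independence, each $v_i$ is an eigenvector of $\bar Q$ with eigenvalue $0$ or $1$. These two eigenspaces are orthogonal, the graph is connected, and $\bar Q\succeq ww^\top$. Hence $\bar Q=I$.

*From (12) to $Q_\star=Q_{\max}$.* Let $\Delta=Q_{\max}-Q=C^{1/2}\tilde\Delta C^{1/2}$, where $0\preceq\tilde\Delta=\tilde\Delta_\circ\prec I$. The derivative of $t\mapsto\psi(Q+t\Delta)$ vanishes at $0$ and at $1$. Expanding at $0$ gives
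$$\sum_{k=2}^dk\binom dk\,\xi[Q^{\times(d-k)},\Delta^{\times k}]=\sum_{k=2}^\infty\operatorname{tr}\tilde\Delta^k .\tag{13}$$
A product of nonnegative numbers $\delta_1\cdots\delta_k$ is at most the average of $(\delta_i\delta_j)^{k/2}$ over the pairs $i<j$. Apply this in an eigenbasis of $\tilde\Delta$, and put $\Theta=C^{1/2}\tilde\Delta^{k/2}C^{1/2}$. The symmetry of $T$, followed by (12) and (3), gives
$$\xi[Q^{\times(d-k)},\Delta^{\times k}]\le\xi[Q^{\times(d-k)},C^{\times(k-2)},\Theta,\Theta]\le\frac{\kappa^{k-2}}{d(d-1)}\operatorname{tr}\tilde\Delta^k .$$
Since $k\binom dk\le d(d-1)\kappa^{-(k-2)}$, each term on the left of (13) is at most the matching term on the right. Thus $\operatorname{tr}\tilde\Delta^{d+1}=0$, and $\Delta=0$.

*Optimality.* By Theorem 3.4, $A(\hat V+\hat E)\succeq Q_\star-o(1)$. Proposition 3.5, applied to $\hat V+\hat E$, then forces $A(\hat V+\hat E)\to Q_\star$. Both claims on subspaces follow.

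In regime I, let $\nu=\mathbb E|\mathbb E[T_X\mid S]|^2$. Let $\bar T$ be the average of $k$ independent posterior samples of $T_X$. It is supported on a subspace $\hat V$ of dimension at most $kr$, so
$$\nu=\mathbb E\langle P_{\hat V}^{\otimes d}T_X,\bar T\rangle\le\big(\xi(Q_\star)+o(1)\big)^{1/2}\big(\nu+|T|^2/k\big)^{1/2}.\tag{14}$$
Letting $n$ and then $k$ tend to infinity gives $\limsup\nu\le\xi(Q_\star)$. The minimal error is $|T|^2-\nu$, and Theorem 3.4 gives the matching bound. ∎

### 3.6 Optimality among contraction methods

For other correlations, $Q_\star$ can be smaller than $Q_{\max}$. It is still the exact limit of what contractions can extract after one step.

In regime I, a *contraction method* receives the maximizer $u$ of $(S+D)\cdot u^d$, where $D$ is chosen independently of the data and $\|D\|=o(1)$. Hotelling's first step is the case $D=0$. The method then adaptively enlarges a subspace $V\ni u$ up to dimension $o(n)$, observing all the matrices $S\cdot V^{d-2}$. It may know $T$, and use randomness and unlimited computation. It outputs a tensor and a subspace $\hat V$ of dimension $o(n)$. This class contains our algorithm. It also contains $o(n)$ iterations of the power method, of Newton's method or of approximate message passing started from $u$.

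**Theorem 3.7.** *In regime I, suppose that $\chi(Q_\star)<1$, which excludes only finitely many signal strengths. Every contraction method satisfies $A(\hat V)\preceq Q_\star+o(1)$ and has mean squared error at least $|T|^2-\xi(Q_\star)-o(1)$. In particular, $A(\hat E)\to Q_\star$. If the correlation graph is disconnected, then $Q_\star v_i=0$ for all $i$ outside one component.*

*Proof.* *A barrier.* Since $\chi(Q_\star)<1$, formula (4) applies with $t=1$ and $A=Q_\star$. It gives $\bar Q\succ Q_\star$, arbitrarily close to $Q_\star$, with $F(\bar Q)\succ0$ and $\chi(\bar Q)<1$. Take $C=I-\bar Q+\eta I$, with $\eta>0$ so small that $C^{-1}\succeq I+\Gamma(\bar Q)$ and that $\Theta\mapsto\mathcal K_{\bar Q}[C\Theta C]$ has spectral radius less than one. By (2), Lemma 3.3 applies to $\mathcal K_A$ uniformly over $0\preceq A\preceq\bar Q$, and
$$\bar\Lambda_A:=C^{-1}+\mathcal K_A[C]\ \succeq\ I+\Gamma(A)+\mathcal K_A[I-A]=:\Lambda_A .\tag{15}$$

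*A uniform limiting spectrum.* For $U\in\mathbb R^{n\times r}$ with $A=U^\top U\preceq\bar Q$, let $\bar Jy=y\bar\Lambda_A-M_Uy$. For a unit $v\in\mathbb R^r$, let $Ny=yvv^\top$. We claim that, uniformly in $U$,
$$n^{-1}\operatorname{tr}\big(Nf(\bar J)\big)=v^\top Cv+o(1).\tag{16}$$
The left side is $O(n^{-1/2})$-Lipschitz in $\bar J$ for the Frobenius norm. Perturbations of bounded norm and rank $o(n)$ are thus negligible, and we may drop the signal from $M_U$. For fixed $U$, compress to the complement of its columns. Then (8) and Lemma 3.3 give (16) in mean.

The left side is $O(1/n)$-Lipschitz in $W$, so a fixed deviation has probability at most $e^{-cn^2}$. It is $O(1)$-Lipschitz in $U$, so a net of $e^{O(n)}$ points proves the claim. By the remark on ranks, (16) remains uniformly valid after compressing $\bar J$ and $N$ to subspaces of codimension $o(n)$.

*Integration by parts.* Adding $\hat V$ as a last step makes the method a chain of order two with at most $n$ steps. Consider a step $V\subset V'$ with $A=A(V)\preceq\bar Q$. On $(V^\perp)^r$, put $Jy=y\Lambda_A-M_Uy$ and $\zeta=JZ-H$. We work on $\Omega\cap\{\|S\|\le K\}$, with $K$ a large constant. There, (7) gives $\nabla\mathcal H_2(Z)=\zeta+o(1)$.

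Let $R$ be a linear operator and $y$ a vector, both bounded and determined by the history. Under a reference law, a change of variables gives, for small $|t|$,
$$\mathbb E\Big[\det(I+tR)\,e^{-n\mathcal H_2(Z+t(RZ+y))+n\mathcal H_2(Z)}\Bigm|\mathcal F\Big]=1 .$$
On our event, the logarithm of the integrand is $t\operatorname{tr}R-nt\langle RZ+y,\nabla\mathcal H_2(Z)\rangle+O(nt^2)$. Apply Markov's inequality with both signs of $t$. For each $\delta>0$, outside an event of probability $e^{-cn}$,
$$\big|\langle RZ+y,\zeta\rangle-n^{-1}\operatorname{tr}R\big|\le\delta .\tag{17}$$
By a union bound and Lemma 3.2, (17) holds under $\mathbb P$ with probability tending to one, simultaneously for all steps and for a bounded number of choices of $(R,y)$ at each step.

*Induction.* Now let $Ny=P_{V'}^\perp yvv^\top$, and let $\bar R=f(\bar J)$ on $(V^\perp)^r$. Expanding $|N(Z-\bar R\zeta)|^2\ge0$ gives
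$$|NZ|^2\ge2\langle\bar RNZ,\zeta\rangle-\langle\bar RN\bar R(JZ-H),\zeta\rangle .$$
By (15), $\bar RJ\bar R\preceq\bar R\bar J\bar R\preceq\bar R$. Applying (17) to both terms, and then (16), yields
$$|P_{V'}^\perp Xv|^2\ge n^{-1}\operatorname{tr}\big(N(2\bar R-\bar RJ\bar R)\big)-3\delta\ge v^\top Cv-3\delta-o(1).$$
Choose $\delta$ small compared with $\eta$, and let $v$ range over a fine finite net. We obtain $A(V')\preceq I-C+\eta I=\bar Q$. The induction starts because $A(\mathbb Ru)\to Q_1\prec\bar Q$. Letting $\bar Q\to Q_\star$ proves the bound on $A(\hat V)$. The error bound follows as in (14), sampling from the posterior given the method's observations.

*Disconnected graphs.* The core is then an orthogonal direct sum over the components. As $d\ge3$, its maximizer $w$ lies in the span of one component. The least stable fixed point of that component, extended by zero, is a stable fixed point for $T$. It therefore dominates $Q_\star$. ∎

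For $d=3$, the bound $o(n)$ cannot be replaced by $n$, since $n$ matrix contractions reveal the whole tensor. We close with an explicit threshold.

**Corollary 3.8.** *Let $\mu$ be the norm of the matrix $T\cdot w^{d-2}$ on $w^\perp$. Then $Q_\star\ne Q_1$ if and only if*
$$d(d-1)\,q^{d-2}\mu^2>1 .$$
*Suppose further that $r=2$ and $d=3$ in regime II, and put*
$$\alpha=\alpha_{12},\qquad c_1=6\beta_2^2\alpha^2(1-\alpha^2)^2,\qquad c_2=3\beta_2^2(1-\alpha^2)^3 .$$
*Then $Q_\star=ww^\top+p\,(I-ww^\top)$, where $p=0$ if $c_1\le1$, and otherwise $p\in(0,1)$ solves $(1-p)(c_1+c_2p)=1$. If $\alpha\ge1/\sqrt3$, then for every $\beta_2>0$,*
$$|P_{\hat E}x_2|^2\to\alpha^2+(1-\alpha^2)p,$$
*and no estimator of $x_2$ has a larger limiting squared alignment.*

*Proof.* With $B=T\cdot w^{d-2}$, we have $\mathcal K_{Q_1}[\Theta]=d(d-1)q^{d-2}B\Theta B$. Hence
$$\chi(Q_1)=\max\{(d-1)(1-q),\ d(d-1)q^{d-2}\mu^2\},$$
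and the first entry is less than one. In the two-spike case, $\Gamma_\circ=c_1p+c_2p^2$ and $\chi(Q_1)=c_1$, which identifies $Q_\star$. The last claim is Theorem 3.6(a). ∎

## 4 Discussion

The example in [1] has $d=3$, $r=2$ and $\alpha=0.4$, and deflation has difficulty there near $\beta_1=\beta_2=5$. At this point $w$ bisects the two spikes, and $\rho_{11}=\rho_{12}\approx0.833$. The mixing that harms deflation is exactly condition (a) of Theorem 3.6. In the basis formed by the two bisectors, $Q_\star\approx\operatorname{diag}(0.992,0.973)$. Both spikes are therefore estimated with alignment about $0.993$, and no further rank-one approximation can improve this. For equal weights and any $\alpha\ge1/3$, one has $\rho_{1i}^2=q(1+\alpha)/2>1/3$, so one step suffices whenever $b>\beta_c$.

A dominant spike can also help statistically. For $d=3$ and $\alpha=1/\sqrt3$, the threshold of Corollary 3.8 is $\beta_2=3/\sqrt8\approx1.061$, whereas $\beta_c\approx1.207$. A lone spike of weight $1.1$ cannot be estimated by any method. Next to a dominant spike, its component orthogonal to $x_1$ is estimated with positive, and optimal, alignment in almost linear time.

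The constant in condition (a) cannot be lowered. For two spikes in regime II and any $d$, write $\Gamma_\circ=c_1p+c_2p^2+\cdots$. Then $c_2/c_1=(d-2)(1-\alpha^2)/(2\alpha^2)$, which exceeds one when $0<\alpha^2<1-2/d$. For $c_1$ slightly below one, $p=0$ is stable while a positive fixed point exists, so $Q_\star\ne Q_{\max}$.

Three limitations remain. In regime I, the first rank-one approximation is not known to be computable in polynomial time. Theorem 3.7 concerns contraction methods, and does not cover all efficient algorithms. Finally, the random search over operators was chosen to avoid any knowledge of the parameters, and we make no claim about its performance in moderate dimensions.

## References

1. M. E. A. Seddik, J. H. de M. Goulart, M. Guillaud. Hotelling deflation on large symmetric spiked tensors. arXiv:2304.10248.
2. A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.*, 2014.
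3. A. Stegeman, P. Comon. Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra Appl.*, 2010.
4. J. H. de M. Goulart, R. Couillet, P. Comon. A random matrix perspective on random tensors. *J. Mach. Learn. Res.*, 2022.
5. M. E. A. Seddik, M. Mahfoud, M. Debbah. Optimizing orthogonalized tensor deflation via random tensor theory. arXiv:2302.05798.
6. Y. Qi, A. Decurninge. Statistical limits in random tensors with multiple correlated spikes. arXiv:2503.03356.
7. A. Jagannath, P. Lopatto, L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 2020.
8. A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
9. G. Ben Arous, D. Z. Huang, J. Huang. Long random matrices and tensor unfolding. *Ann. Appl. Probab.*, 2023.
10. G. Ben Arous, C. Gerbelot, V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.
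11. T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.
12. S. Sarao Mannelli, F. Krzakala, P. Urbani, L. Zdeborová. Passed & spurious: descent algorithms and local minima in spiked matrix-tensor models. *ICML*, 2019.
13. R. Rossetti, G. Reeves. Approximate message passing for the matrix tensor product model. arXiv:2306.15580.
14. X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
15. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
16. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
17. M. Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.
18. G. Ben Arous, S. Mei, A. Montanari, M. Nica. The landscape of the spiked tensor model. *Comm. Pure Appl. Math.*, 2019.
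19. A. Dembo, E. Subag. Disordered Gibbs measures and Gaussian conditioning. arXiv:2409.19453.
20. B. Savas, L. Eldén. Krylov-type methods for tensor computations I. *Linear Algebra Appl.*, 2013.
21. A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.
22. S. B. Hopkins, D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
23. H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields*, 2005.
24. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
25. H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.
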